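# Convergence Analysis of the Mean Vector in Gaussian Belief Propagation on Arbitrary Networks with Random Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation (BP) is a standard method for estimating vector-valued parameters over a network. Its information matrices converge on every network, but its means, which are the estimates, can diverge. We show that when the measurement coefficients have independent symmetric signs, neither short loops nor a high signal-to-noise ratio (SNR) prevents convergence, provided that no single scalar coefficient is large. On every topology and at every fixed SNR, undamped vector-valued BP then converges to the centralized optimal estimate from every initialization, with high probability. For networks of bounded degree with coefficients of size $N^{-1/2}$, it suffices that the local dimension $N$ be logarithmic in the number of nodes. The marginal variances given by the limit information matrices are asymptotically exact. The logarithmic order of the condition and the convergence rate are both best possible.

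## 1. Introduction

Power state estimation, clock synchronization and cooperative reception in wireless networks all lead to linear Gaussian models in which each node observes a mixture of its own unknown vector and those of its neighbors. Gaussian BP solves such problems by local message exchange, and its fixed point gives the minimum mean squared error (MMSE) estimate [1].

Whether BP reaches this fixed point is much less understood. Diagonal dominance and walk-summability [1, 2] are sufficient for scalar pairwise models, but they ignore cancellations between couplings. For vector variables and high-order factors, Du, Ma, Wu, Kar and Moura [3] proved that the information matrices always converge, and named the means as the next step. In [4] they characterized convergence of the means by a spectral radius, and showed that it is below one when the factor graph is a forest plus a single loop. Later criteria cover distributed verification [5] and asynchronous schedules [6]. These are tests for a given instance. They do not tell us whether typical instances on a loopy network pass, or whether the limit covariances are accurate.

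In this paper we answer both questions for coefficients with independent symmetric signs and arbitrary magnitudes. Let $\gamma$ bound the total SNR of each scalar unknown and each scalar observation. Let $\delta$ bound the SNR carried by one coefficient, and let $d$ be the total dimension. We prove the following.

- BP converges with high probability when $\delta\log d$ is below a threshold that is inverse polynomial in $\gamma$. The topology enters only through the logarithm of the maximum degree (Theorem 1).
- All marginal variances reported by BP are asymptotically exact (Theorem 2).
- The rate in Theorem 1 is optimal, and BP can diverge with overwhelming probability when $\delta\log d$ is a large constant (Theorem 3).

The closest earlier work is by Montanari, Prabhakar and Tse [7]. They treat scalar variables on a complete bipartite graph with equal magnitudes, and sketch proofs of convergence and of the average accuracy of the variances. Their trace argument relies on the fact that scalar message variances do not depend on the signs. This fails for vector variables, where an information matrix depends nonlinearly on signs throughout the network. Arguments based on large girth do not apply either, since every communication link creates a 4-cycle in the factor graph. Our main step is to write the response of vector BP as a *sub-sum* of the non-backtracking walk expansion of a scalar BP that is never run. The moment bounds we use survive the deletion of terms.

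We use the known description of BP through the universal covering tree [2, 8, 9]. Our moment bound combines the comparison method of Bandeira and van Handel [10] with the non-backtracking polynomials used by Sodin [11]. Related spectral radius bounds for scalar weights appear in [12].

Convergence can also be enforced by changing the algorithm, for example by diagonal loading with an outer loop [13] or by damped approximate message passing [14]. These methods need tuning parameters. Here BP is left unchanged.

## 2. Computation Model

Each node $n$ of a network with node set $\mathcal V$ has a neighbor set $\mathcal I(n)$ and observes
$$y_n=\sum_{i\in\{n\}\cup\mathcal I(n)}A_{n,i}x_i+z_n .$$
The vectors $x_i\sim\mathcal N(0,W_i)$ and $z_n\sim\mathcal N(0,R_n)$ are independent, with $W_i,R_n\succ0$. BP commutes with invertible changes of coordinates in each $x_i$ and $y_n$. We therefore whiten the model and take $W_i=I$ and $R_n=I$. Writing $y=Ax+z$, the posterior covariance and the MMSE estimate are
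$$\Sigma=(I+A^TA)^{-1},\qquad \hat x=\Sigma A^Ty .$$

The factor graph joins the factor $f_n$ to the variables that enter $y_n$. Let $\mathcal B(u)$ be the set of neighbors of a vertex $u$ of this graph. Let $\Delta\ge2$ bound all its degrees, and let $d=\dim x+\dim y$. The local dimensions are arbitrary, and no rank condition is imposed. Theorems 1 and 2 hold for any bipartite factor graph.

**Assumption 1.** The entries of the whitened matrix $A$ have fixed magnitudes and independent uniform signs. For some $\gamma\ge1$ and $\delta>0$, and all $a,b$,
$$\sum_{b'}A_{ab'}^2\le\gamma,\qquad \sum_{a'}A_{a'b}^2\le\gamma,\qquad A_{ab}^2\le\delta .$$

Independent symmetric entries reduce to this case by conditioning on their magnitudes. All probabilities below refer to $A$, which stays fixed while BP runs.

BP starts from information matrices $J^{(0)}_{f_n\to i}\succeq0$ and arbitrary vectors $h^{(0)}_{f_n\to i}$. At iteration $\ell\ge1$ the variables send the covariances and means
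$$C^{(\ell)}_{j\to f_n}=\Big[I+\sum_{f\in\mathcal B(j)\setminus f_n}J^{(\ell-1)}_{f\to j}\Big]^{-1},\qquad v^{(\ell)}_{j\to f_n}=C^{(\ell)}_{j\to f_n}\sum_{f\in\mathcal B(j)\setminus f_n}h^{(\ell-1)}_{f\to j}.$$
With $S=I+\sum_{j\in\mathcal B(f_n)\setminus i}A_{n,j}C^{(\ell)}_{j\to f_n}A_{n,j}^T$, the factors send
$$J^{(\ell)}_{f_n\to i}=A_{n,i}^TS^{-1}A_{n,i},\qquad h^{(\ell)}_{f_n\to i}=A_{n,i}^TS^{-1}\Big(y_n-\sum_{j\in\mathcal B(f_n)\setminus i}A_{n,j}v^{(\ell)}_{j\to f_n}\Big).$$
The belief on $x_i$ has covariance and mean
$$P_i^{(\ell)}=\Big[I+\sum_{f\in\mathcal B(i)}J^{(\ell)}_{f\to i}\Big]^{-1},\qquad \mu_i^{(\ell)}=P_i^{(\ell)}\sum_{f\in\mathcal B(i)}h^{(\ell)}_{f\to i}.$$

As in [7], the two half-iterations can be given the same form. Let $X$ be the skew-symmetric $d\times d$ matrix whose nonzero blocks are $X_{f_n,i}=A_{n,i}$ and $X_{i,f_n}=-A_{n,i}^T$. Put $\bar y_{f_n}=y_n$ and $\bar y_i=0$. The variable block of $(I+X)^{-1}$ is $\Sigma$, and the variable part of $(I+X)^{-1}\bar y$ is $\hat x$. On all directed edges, consider
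$$M^{(t)}_{u\to v}=\Big[I+\sum_{w\in\mathcal B(u)\setminus v}X_{uw}M^{(t-1)}_{w\to u}X_{uw}^T\Big]^{-1},\tag{1}$$
$$\xi^{(t)}_{u\to v}=M^{(t)}_{u\to v}\Big(\bar y_u-\sum_{w\in\mathcal B(u)\setminus v}X_{uw}\xi^{(t-1)}_{w\to u}\Big).\tag{2}$$
Initialize $(M^{(0)},\xi^{(0)})$ by $(C^{(1)},v^{(1)})$ on edges leaving variables, and by $(I,0)$ on the others. Then $0\preceq M^{(t)}_{u\to v}\preceq I$, and
$$J^{(\ell)}_{f_n\to i}=A_{n,i}^TM^{(2\ell-1)}_{f_n\to i}A_{n,i},\qquad h^{(\ell)}_{f_n\to i}=A_{n,i}^T\xi^{(2\ell-1)}_{f_n\to i}.$$
The linear part of (2) is a matrix $Q^{(t)}$ indexed by directed edges. Its nonzero blocks are $Q^{(t)}_{u\to v,\,w\to u}=-M^{(t)}_{u\to v}X_{uw}$ for $w\ne v$.

For $s>0$ define
$$\lambda(s)=\frac{\sqrt{1+4s}-1}{\sqrt{1+4s}+1},\qquad\text{so that}\qquad \lambda(s)=s\,(1-\lambda(s))^2 .\tag{3}$$
We need the convergence theorem of [3] in the following quantitative form. It holds on any finite graph, for any skew-symmetric block matrix $X$ supported on its edges.

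**Lemma 1.** *Suppose $\sum_wX_{uw}X_{uw}^T\preceq sI$ for all $u$. Among families with $0\preceq M_{u\to v}\preceq I$, recursion (1) has a unique fixed point $M$. From every such initial family,*
$$\|M^{(t)}_{u\to v}-M_{u\to v}\|\le(1+2s)\lambda(s)^t .$$

*Proof.* Fix a directed edge $\alpha$ and write $B=M^{(t)}_\alpha$. By (1),
$$\sum_\beta Q^{(t)}_{\alpha\beta}\big(I+2sM^{(t-1)}_\beta\big)Q^{(t)T}_{\alpha\beta}\preceq sB^2+2s(B-B^2)\preceq\lambda(s)(I+2sB).$$
The last step holds because, by (3), the difference is $s\,(B-(1-\lambda(s))I)^2$.

For a chain $\pi=(\alpha_0,\dots,\alpha_t)$ with $\alpha_0=\alpha$, put $Q_\pi=Q^{(t)}_{\alpha_0\alpha_1}\cdots Q^{(1)}_{\alpha_{t-1}\alpha_t}$. Iterating the inequality gives
$$\sum_\pi Q_\pi Q_\pi^T\preceq(1+2s)\lambda(s)^tI.\tag{4}$$
Mark a second trajectory by primes. The identity for the difference of two inverses gives
$$M^{(t)}_\alpha-M'^{(t)}_\alpha=(-1)^t\sum_\pi Q_\pi\big(M^{(0)}_{\alpha_t}-M'^{(0)}_{\alpha_t}\big)Q_\pi'^T .$$
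By (4) and the Cauchy–Schwarz inequality, its norm is at most $(1+2s)\lambda(s)^t$. Taking the second trajectory to be a time shift of the first shows that the sequence is Cauchy. The claims follow. ∎

Let $Q$ be the limit of $Q^{(t)}$, and put
$$P_u=\Big[I+\sum_{w\in\mathcal B(u)}X_{uw}M_{w\to u}X_{uw}^T\Big]^{-1}.$$
For a variable $i$, this is the limit of $P_i^{(\ell)}$. One BP iteration consists of two steps of (2), so the limiting mean recursion has spectral radius $\rho_{\rm BP}=\rho(Q)^2$.

## 3. Convergence of Mean Vectors

We bound a suitable power of $Q$ in three stages. We express it through paths in the factor graph, refine these paths into walks on scalar coordinates, and bound the resulting sums. From now on $\lambda=\lambda(\gamma)$, and $\gamma\ge1$ gives $\lambda>3/8$. The letters $c$ and $C$ denote positive universal constants.

A walk $(u_0,\dots,u_k)$ is *non-backtracking* if $u_{j+1}\ne u_{j-1}$ for $0<j<k$. We call the non-backtracking walks of the factor graph *paths*; they may revisit vertices. The paths starting at $u$ form a tree $\mathcal T_u$, in which each path is adjacent to its one-step extensions. For $\pi=(u_0,\dots,u_k)$ define
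$$G(\pi)=P_{u_0}(-X_{u_0u_1}M_{u_1\to u_0})\cdots(-X_{u_{k-1}u_k}M_{u_k\to u_{k-1}}).\tag{5}$$
Lift $X$ to an operator $\tilde X$ on $\mathcal T_u$ by placing the block $X_{vw}$ between adjacent paths that end at $v$ and at $w$. This operator is bounded and skew-symmetric. Hence every square-summable block row $F$ satisfies
$$\|F\|\le\|F(I+\tilde X)\|.\tag{6}$$

**Property 1.** *The matrices (5) satisfy the following.*

*P 1.1: The block row $G=(G(\pi))_{\pi\in\mathcal T_u}$ is square-summable. The row $G(I+\tilde X)$ equals $I$ at the root and $0$ elsewhere.*

*P 1.2: For $L\ge1$, let $\Gamma$ be the block matrix whose $(\alpha,\beta)$ block is the sum of $G(\pi)$ over paths of length $L$ with first edge $\alpha$ and last edge $\beta$. If $\|X\|^2\le s$, then $\|Q^L\|\le\Delta(1+s)^2\|\Gamma\|$.*

*Proof.* Write $\alpha_j=(u_j\to u_{j-1})$. Then
$$G(\pi)=-P_{u_0}X_{u_0u_1}Q_{\alpha_1\alpha_2}\cdots Q_{\alpha_{k-1}\alpha_k}M_{\alpha_k},$$
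so (4) gives square-summability.

Suppose $\pi$ ends at $v$ and its parent $\pi^-$ ends at $v'$. The block of $G(I+\tilde X)$ at $\pi$ is
$$G(\pi^-)X_{v'v}+G(\pi)\Big[I+\sum_{w\ne v'}X_{vw}M_{w\to v}X_{vw}^T\Big]=G(\pi^-)X_{v'v}+G(\pi)M_{v\to v'}^{-1}=0.$$
At the root it is $P_uP_u^{-1}=I$. This proves P 1.1.

For $\alpha_0=(u_0\to v)$ with $v\ne u_1$, we have
$$Q_{\alpha_0\alpha_1}\cdots Q_{\alpha_{L-1}\alpha_L}=M_{\alpha_0}P_{u_0}^{-1}G(\pi)M_{\alpha_L}^{-1}.$$
Thus $Q^L=\Phi\Gamma\Psi$, where $\Psi$ is block diagonal and $\Phi$ has at most $\Delta$ nonzero blocks in each block row and column. All blocks of $\Phi$ and $\Psi$ have norm at most $1+s$. This proves P 1.2. ∎

Next, split each vertex of the factor graph into its scalar coordinates. The *coordinate graph* has $d$ vertices, two of which are adjacent when the factor graph vertices containing them are adjacent. Apply Lemma 1 and (5) to $X$ on this graph, with $1\times1$ blocks and $s=\gamma$. Denote the resulting versions of $M$, $P$ and $G$ by $m_{a\to b}$, $p_a$ and $g(\omega)$. The symbol $\omega$ always denotes a non-backtracking walk of the coordinate graph.

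The scalar recursion (1) involves only the squares $X_{ab}^2$. Hence $m_{a\to b}$ and $p_a$ are deterministic numbers in $[1/(1+\gamma),1]$. It follows that $g(\omega)$ is a deterministic number times the product of the random signs along $\omega$.

**Property 2.** *Let $\tau_{ab}=X_{ab}^2m_{a\to b}m_{b\to a}\le\delta$, let $\varphi_a=2\gamma+1/p_a$, and let $\lambda'=(1+\delta)^2\lambda$.*

*P 2.1: For $\omega=(a_0,\dots,a_k)$, we have $|g(\omega)|\le\prod_{j=1}^k\tau_{a_{j-1}a_j}^{1/2}$.*

*P 2.2: For every $a$, we have $\sum_b\tau_{ab}\varphi_b\le\lambda'\varphi_a$. Also $\max\varphi\le\frac32\min\varphi$.*

*Proof.* From $1/p_a=1/m_{a\to b}+X_{ab}^2m_{b\to a}$ we get $m_{a\to b}=(1+\tau_{ab})p_a$. Therefore $|X_{ab}|m_{b\to a}=(\tau_{ab}p_b/p_a)^{1/2}$. The product (5) telescopes to $|g(\omega)|=(p_{a_0}p_{a_k})^{1/2}\prod_j\tau_{a_{j-1}a_j}^{1/2}$, which gives P 2.1.

The same identity gives
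$$\sum_b\frac{\tau_{ab}}{1+\tau_{ab}}=1-p_a,\qquad \frac{\tau_{ab}}{p_b}=(1+\tau_{ab})^2X_{ab}^2p_a .$$
Hence $\sum_b\tau_{ab}\varphi_b\le(1+\delta)^2(2\gamma-\gamma p_a)$. By (3),
$$\lambda\varphi_a-(2\gamma-\gamma p_a)=\gamma(p_a-1+\lambda)^2/p_a\ge0.$$
Finally, $2\gamma+1\le\varphi_a\le3\gamma+1$. ∎

**Definition 1.** A *walk matrix of length $k\ge1$* is a finite matrix $\Omega$ with entries
$$\Omega_{ij}=\sum_{|\omega|=k,\ \mathrm{row}(\omega)=i,\ \mathrm{col}(\omega)=j}\chi(\omega)g(\omega).$$
The coefficients $\chi(\omega)\in[-1,1]$ and the labels $\mathrm{row}(\omega)$, $\mathrm{col}(\omega)$ must not depend on the signs. Walks with the same row label must have the same first vertex. Walks with the same column label must have the same last vertex.

A coordinate walk $\omega$ projects to a walk in the factor graph, and this projection may backtrack. Erasing backtracks until none remain leaves a unique path $[\omega]$, of length at most $|\omega|$. The next lemma shows that $G(\pi)$ collects the scalar walks with $[\omega]=\pi$.

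**Lemma 2.** *For $K\ge1$ define*
$$G_K(\pi)_{ab}=\sum_{\omega:a\to b,\ |\omega|\le K,\ [\omega]=\pi}g(\omega),\qquad (G'_K)_{ab}=\sum_{\omega:a\to b,\ |\omega|\le K}g(\omega).$$
*There are matrices $E$ and $E'$ such that, for all paths $\pi$,*
$$\|G(\pi)-G_K(\pi)\|\le\|E\|,\qquad \|(I+X)^{-1}-G'_K\|\le\|E'\|.$$
*Each of $E$ and $E'$ is $1+\gamma$ times the sum of two walk matrices, of lengths $K$ and $K+1$.*

*Proof.* Fix a coordinate $a$ of the vertex $u$. Let $\hat X$ be the lift of $X$ to the tree of non-backtracking coordinate walks from $a$. Let $g_K$ be $g$ on walks of length at most $K$, and zero on longer walks.

The computation in P 1.1 shows that $g_K(I+\hat X)$ is the indicator of the root plus a residual. If $\omega$ ends with the step $(b',b)$, the residual at $\omega$ is
$$\big(1-m_{b\to b'}^{-1}\big)g(\omega)\ \text{ if }|\omega|=K,\qquad -m_{b\to b'}^{-1}\,g(\omega)\ \text{ if }|\omega|=K+1,$$
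and is zero otherwise. These multipliers of $g(\omega)$ are deterministic and have modulus at most $1+\gamma$.

Map a walk $\omega$ ending at $b$ to the coordinate $([\omega],b)$ of $\mathcal T_u$. The neighbors of $\omega$ and the neighbors of $([\omega],b)$ are both indexed by the coordinates $b''$ adjacent to $b$. The map respects this indexing, and in both graphs the corresponding entry is $X_{bb''}$. Summation over the fibers of the map therefore turns multiplication by $\hat X$ into multiplication by $\tilde X$.

It follows that $(G_K-G)(I+\tilde X)$ is the residual summed over fibers. Let $E$ collect these rows for all $a$. It has the stated form, with labels $\mathrm{row}(\omega)=a$ and $\mathrm{col}(\omega)=([\omega],b)$. The first bound now follows from (6).

The same argument with the map $\omega\mapsto b$ gives $G'_K(I+X)=I+E'$. The second bound follows because $\|(I+X)^{-1}\|\le1$. ∎

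To bound walk matrices we use two results from [10, Lemma 2.2 and Proposition 2.1]. Let $Y_D$ be a symmetric $D\times D$ matrix with independent standard Gaussian entries on and above the diagonal, and let $p\ge2$ be an integer. Then
$$\mathbb E\|Y_D\|^{2p}\le\big(2\sqrt D+2\sqrt{2p}\big)^{2p}.\tag{7}$$
Next, let $B$ be a symmetric $d\times d$ matrix with independent centered Gaussian entries. Suppose their variances are at most $1$ and sum to at most $\sigma^2$ in each row. Then $\mathbb E\operatorname{tr}B^{2p}\le(d/D)\,\mathbb E\operatorname{tr}Y_D^{2p}$ for $D=\lceil\sigma^2\rceil+p$.

Replacing standard Gaussians by uniform signs, or by zero, cannot increase these expected traces. Applying both results to the symmetric matrix with off-diagonal blocks $\delta^{-1/2}A$ and $\delta^{-1/2}A^T$ gives
$$\mathbb E\|X\|^{2p}\le d\,\big(2\sqrt\gamma+6\sqrt{\delta p}\big)^{2p}.\tag{8}$$

**Lemma 3.** *Let $0<\zeta\le1/2$ and $\theta=\sqrt\lambda\,e^{3\zeta}$. Let $k,r\ge1$ be integers with $500\,\delta kr/\zeta^5\le\kappa\le1$. Every walk matrix $\Omega$ of length $k$ satisfies*
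$$\mathbb P\big(\|\Omega\|>14(k+1)^2\theta^k\big)\le d\,e^{-2r}(k+1)^{-2}.\tag{9}$$
*If $\Omega$ is $1\times1$ and all its walks start and end at the same coordinate, then*
$$\mathbb P\big(|\Omega|>14\sqrt\kappa\,(k+1)^2\theta^k\big)\le e^{-2r}(k+1)^{-2}.\tag{10}$$

*Proof.* By Markov's inequality and $14/5>e$, it suffices to prove, respectively,
$$\mathbb E\operatorname{tr}(\Omega\Omega^T)^r\le d\,[5(k+1)\theta^k]^{2r},\qquad \mathbb E\,\Omega^{2r}\le\kappa^r[5(k+1)\theta^k]^{2r}.\tag{11}$$

*Step 1: expansion.* A term of the trace consists of $2r$ walks. Reverse every second walk and concatenate. The result is a closed walk of length $2kr$ that can backtrack only at multiples of $k$, and it determines the term.

The term has zero expectation unless every edge is traversed an even number of times. Call such closed walks *admissible*. By P 2.1, an admissible walk contributes at most $\prod\tau_{ab}^{n_{ab}/2}$. Here the product is over undirected edges, and $n_{ab}$ counts traversals. This bound no longer involves $\chi$ or the labels.

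*Step 2: one shape.* The *shape* of a walk is obtained by numbering its vertices in order of first appearance. Fix an admissible shape with $\nu$ vertices, and put $j=kr-\nu+1$. Choose a spanning tree of the shape, rooted at the starting vertex. The shape has at most $kr$ edges, so $j\ge0$ and at most $j$ edges lie outside the tree. Each walk of this shape contributes at most $\delta^j\prod_{\rm tree}\tau_{ab}$.

For a tree edge from parent $a$ to child $b$, write
$$\tau_{ab}=\lambda'\cdot\frac{\tau_{ab}\varphi_b}{\lambda'\varphi_a}\cdot\frac{\varphi_a}{\varphi_b}.$$
In the product of the last factors, the exponents of the $\varphi$'s sum to zero. The only negative exponents equal $-1$ and occur at non-root leaves. Such a leaf either meets an edge outside the tree or is a vertex where the walk backtracks. There are thus at most $2j+2r$ of them, and the product is at most $(3/2)^{2j+2r}$.

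Now fix the starting coordinate and sum over the other coordinates, leaves first. By P 2.2, the product of the middle factors sums to at most $1$. Since $\lambda'>3/8$, the shape contributes at most
$$(3/2)^{2j+2r}\lambda'^{\,\nu-1}\delta^j\le(3/2)^{2r}\lambda'^{\,kr}(6\delta)^j\le(3/2)^{2r}\lambda'^{\,kr}\kappa^jq^{-j}\tag{12}$$
per starting coordinate, where $q=\lceil72kr/\zeta^5\rceil$.

In general there are $d$ starting coordinates, and we use $\kappa^j\le1$. In the case of (10) there is only one, and the walk is at the root at every multiple of $k$. Every other vertex must then be visited at least twice, since a single visit would use two distinct edges once each. Hence $\nu-1\le r(k-1)$, so $j\ge r$ and $\kappa^j\le\kappa^r$.

*Step 3: summing over shapes.* Put $D_0=q+kr$ and $D=D_0+2$. Let $Y$ be a symmetric $D\times D$ matrix with zero diagonal and independent uniform signs above it. Let $B_k$ be the matrix of signed counts of non-backtracking walks of length $k$ in this complete graph. Then $B_1=Y$, $B_2=Y^2-(D_0+1)I$, and $B_{k+1}=YB_k-D_0B_{k-1}$ for $k\ge2$. Therefore
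$$B_k=D_0^{k/2}\Big[U_k\Big(\frac{Y}{2\sqrt{D_0}}\Big)-\frac1{D_0}U_{k-2}\Big(\frac{Y}{2\sqrt{D_0}}\Big)\Big],$$
where $U_k$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$.

The number of admissible walks from a fixed vertex of the complete graph is $D^{-1}\mathbb E\operatorname{tr}B_k^{2r}$. A shape with $\nu$ vertices accounts for $(D-1)\cdots(D-\nu+1)\ge q^{\nu-1}$ of them.

Let $\sigma$ be a uniformly chosen eigenvalue of $Y$, and let $Z=\max\{1,|\sigma|/(2\sqrt{D_0})\}$. For real $x$ we have $|U_k(x)|\le(k+1)\exp(k\operatorname{arccosh}\max\{1,|x|\})$. Thus
$$\sum_{\rm shapes}q^{-j}\le(D_0/q)^{kr}\,[2(k+1)]^{2r}\;\mathbb E\,e^{2kr\operatorname{arccosh}Z}.\tag{13}$$

Convexity gives $\log\cosh t\ge(t-\zeta)\tanh\zeta$. Hence $\operatorname{arccosh}Z\le\zeta+n_\zeta\log Z$, where $n_\zeta=\lceil\coth\zeta\rceil\le2/\zeta$. Take $p=n_\zeta kr$, so that $p/q\le\zeta^4/36$. Since $\mathbb E\sigma^{2p}=D^{-1}\mathbb E\operatorname{tr}Y^{2p}\le\mathbb E\|Y_D\|^{2p}$, inequality (7) yields
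$$\mathbb EZ^{2p}\le1+\big(1+3\sqrt{p/q}\big)^{2p}\le2e^{p\zeta^2}\le2e^{2kr\zeta}.$$
The expectation in (13) is therefore at most $2e^{4kr\zeta}$. Also $D_0/q\le e^\zeta$ and $\lambda'\le\lambda e^\zeta$. Together these give
$$(3/2)^{2r}\lambda'^{\,kr}\sum_{\rm shapes}q^{-j}\le2\,[3(k+1)\theta^k]^{2r}\le[5(k+1)\theta^k]^{2r}.$$
With (12), this proves (11). ∎

We can now prove the main result.

**Theorem 1.** *Let Assumption 1 hold, and let $0<\varepsilon\le1/(4\sqrt\gamma)$. With probability at least*
$$1-C\,d\,\exp\Big(-\frac{c\,\varepsilon^7}{\delta\log^2(\Delta/\varepsilon)}\Big),$$
*the following two statements hold. First, $\rho_{\rm BP}\le\lambda e^{\varepsilon}\le e^{-\varepsilon}$. Second, for every observation $y$, every initialization $J^{(0)}\succeq0$, $h^{(0)}$, and every $\ell\ge1$,*
$$\|\mu^{(\ell)}-\hat x\|\le C_*\,(\lambda e^{\varepsilon})^\ell\big(\|y\|+\|h^{(0)}\|\big).$$
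*The constant $C_*$ depends only on $\gamma$, $\Delta$ and $\varepsilon$.*

*Proof.* By (3), $1-\lambda=\sqrt{\lambda/\gamma}\ge2\varepsilon$, so $\lambda\le e^{-2\varepsilon}$. Set
$$\zeta=\varepsilon/24,\qquad\theta=\sqrt\lambda\,e^{\varepsilon/8},\qquad\vartheta=\sqrt\lambda\,e^{\varepsilon/4},\qquad s=4\gamma e^{\varepsilon/4}.$$
Then $e^{-1}\le\theta\le e^{-7\varepsilon/8}\le1-\varepsilon/2$, $\vartheta<1$ and $1+s\le\varepsilon^{-2}$. In particular, for every $L\ge0$,
$$\sum_{k\ge L}(k+1)^2\theta^k\le16\,\varepsilon^{-3}(L+1)^2\theta^L.\tag{14}$$
With $\Lambda=\log(\Delta/\varepsilon)$ and large universal constants $C_1,C_2$, choose
$$L=\Big\lceil\frac{C_1\Lambda}{\varepsilon}\Big\rceil,\qquad K=\Big\lceil\frac{C_2L\Lambda}{\varepsilon}\Big\rceil,\qquad r=\Big\lfloor\frac{\zeta^5}{500\,\delta(K+1)}\Big\rfloor .$$
We show that the failure probability is at most $3de^{-2r}$. This implies the stated bound, since $K+1\le C\Lambda^2/\varepsilon^2$. We may assume $r\ge1$.

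*Step 1: the good event.* Apply (8) with $p=Kr$. Since $3\sqrt{\delta p}\le\zeta$, we get $\mathbb E\|X\|^{2p}\le d(2\sqrt\gamma e^\zeta)^{2p}$. Since $\zeta K\ge1$, Markov's inequality gives $\|X\|^2\le s$ outside an event of probability at most $de^{-2r}$.

For $L\le k\le K$, define a walk matrix $\Gamma_k$ of length $k$ as follows. Set $\chi(\omega)=1$ if $[\omega]$ has length $L$, and discard all other walks. The row label is the first edge of $[\omega]$ together with the first vertex of $\omega$. The column label is the last edge of $[\omega]$ together with the last vertex of $\omega$.

Outside an event of probability at most $2de^{-2r}$, the norm bound in (9) holds for all the $\Gamma_k$ and for the two walk matrices in $E$. We work on the intersection of these two good events. It does not depend on $y$ or on the initialization.

*Step 2: contraction.* Replacing $G$ by $G_K$ in the definition of $\Gamma$ gives exactly $\sum_{k=L}^K\Gamma_k$. Each block row and block column of $\Gamma$ involves at most $\Delta^L$ paths. Lemma 2 and (14) therefore give
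$$\|\Gamma\|\le224\,\varepsilon^{-3}(L+1)^2\theta^L+28\,\Delta^L(1+\gamma)(K+2)^2\theta^K .$$
The second term is at most $C\Delta^L\varepsilon^{-4}e^{-\varepsilon K/2}$. For large $C_2$, this is at most $e^{-L}\le\theta^L$, whatever the value of $C_1$. By P 1.2, for large $C_1$,
$$\|Q^L\|\le C\Delta\varepsilon^{-7}L^2\theta^L\le C\Delta\varepsilon^{-9}e^{-\varepsilon L/16}\vartheta^L\le\vartheta^L.$$
Hence $\rho_{\rm BP}\le\vartheta^2\le\lambda e^\varepsilon$. Since $\|Q\|\le\Delta\sqrt s$, we also have $\|Q^t\|\le C_*\vartheta^t$ for all $t$. Here and below, $C_*$ may increase from line to line.

*Step 3: the transient.* By (3),
$$\frac{\vartheta}{(1-\vartheta)^2}\ge e^{\varepsilon/4}\frac{\sqrt\lambda}{(1-\sqrt\lambda)^2}=e^{\varepsilon/4}\gamma\,\frac{(1+\sqrt\lambda)^2}{\sqrt\lambda}\ge s.$$
So $\lambda(s)\le\vartheta$. Lemma 1 then bounds $\|Q^{(t)}-Q\|$ and every $\|M^{(t)}_\alpha-M_\alpha\|$ by $C_*\vartheta^t$.

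With $M$ in place of $M^{(t)}$, recursion (2) has a unique fixed point $\xi$, and $\|\xi\|\le C_*\|y\|$. The error $\tilde\xi^{(t)}=\xi^{(t)}-\xi$ satisfies
$$\|\tilde\xi^{(t)}-Q\tilde\xi^{(t-1)}\|\le C_*\vartheta^t\big(\|\tilde\xi^{(t-1)}\|+\|y\|\big).$$
Put $a_t=\vartheta^{-t}\|\tilde\xi^{(t)}\|$. Unrolling the recursion gives
$$a_t\le C_*(a_0+t\|y\|)+C_*\sum_{j<t}\vartheta^ja_j .$$
The series $\sum_j\vartheta^j$ converges, so the discrete Gronwall inequality yields
$$\|\tilde\xi^{(t)}\|\le C_*(1+t)\vartheta^t\big(\|y\|+\|h^{(0)}\|\big).$$
Take $t=2\ell-1$ and use $\vartheta^2=\lambda e^{\varepsilon/2}$. The belief means then converge, with the claimed bound, to the variable components of the vector
$$\mu_u=P_u\Big(\bar y_u-\sum_{w}X_{uw}\xi_{w\to u}\Big).$$

*Step 4: the limit.* Exactness of the fixed point goes back to [1], and we verify it directly. For an edge $\{u,w\}$, consider the system
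$$z_u=\xi_{u\to w}-M_{u\to w}X_{uw}z_w,\qquad z_w=\xi_{w\to u}-M_{w\to u}X_{wu}z_u .$$
Eliminating $z_w$ gives $P_u^{-1}z_u=M_{u\to w}^{-1}\xi_{u\to w}-X_{uw}\xi_{w\to u}$. So the system has a unique solution, with $z_u=\mu_u$ and, by symmetry, $z_w=\mu_w$. Multiply the second equation by $X_{uw}$ and sum over $w$:
$$\sum_wX_{uw}\mu_w=\sum_wX_{uw}\xi_{w\to u}+(P_u^{-1}-I)\mu_u=\bar y_u-\mu_u .$$
Thus $\mu=(I+X)^{-1}\bar y$, whose variable part is $\hat x$. ∎

The number $\lambda(\gamma)$ is the rate of the optimally tuned Chebyshev iteration for condition number $1+4\gamma$. BP attains it up to the factor $e^\varepsilon$, although no node knows $\gamma$. For the usual random channel models, the condition becomes a lower bound on the local dimension.

**Corollary 1.** *Suppose all $x_i$ and $y_n$ have dimension at most $N$, and put $d_0=2N|\mathcal V|$. Suppose the entries of the whitened matrix are independent and symmetric, with squares at most $\gamma/(\Delta N)$. If*
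$$\Delta N\ge C\gamma^{9/2}\log^2(\gamma\Delta)\,\log d_0,$$
*then, with probability at least $1-1/d_0$, BP converges to $\hat x$ at rate $e^{-1/(4\sqrt\gamma)}$ for all observations and initializations. The same holds for independent centered Gaussian entries of variance at most $\gamma/(2\Delta N)$, with $\log d_0$ replaced by $\log^2d_0$.*

*Proof.* Condition on the magnitudes and apply Theorem 1 with $\varepsilon=1/(4\sqrt\gamma)$. In the bounded case take $\delta=\gamma/(\Delta N)$.

In the Gaussian case take $\delta=4\gamma\log d_0/(\Delta N)$. A row or column has squared norm above $\gamma$ with probability at most $e^{-\Delta N/8}$. A squared entry exceeds $\delta$ with probability at most $2d_0^{-4}$. A union bound finishes the proof. ∎

The Gaussian case includes blocks $A_{n,i}$ with i.i.d. Gaussian entries and non-diagonal $W_i$ and $R_n$. Indeed, whitening in the eigenbases of $W_i$ and $R_n$ leaves the entries independent.

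## 4. Accuracy of Limit Information Matrices

On a loopy network, the limit covariance $P_i$ generally differs from the corresponding block of $\Sigma$. Lemma 2 identifies the difference as the contribution of walks that wind around loops of the factor graph. On the diagonal this contribution is small.

**Theorem 2.** *Let Assumption 1 hold, and let $0<\eta<1$. With probability at least*
$$1-C\,d\,\exp\Big(-\frac{c\,\eta^2}{\delta\,\gamma^6\log(2\gamma/\eta)}\Big),$$
*every coordinate $a$ of every variable $x_i$ satisfies $|(P_i)_{aa}-\Sigma_{aa}|\le\eta$.*

*Proof.* Take $\varepsilon=1/(4\sqrt\gamma)$, with $\zeta$ and $\theta$ as in Theorem 1. Choose $K=\lceil C_3\sqrt\gamma\log(2\gamma/\eta)\rceil$, with $C_3$ a universal constant so large that
$$56(1+\gamma)(K+2)^2\theta^K\le\eta/2 .$$
Put $\kappa=(\eta\varepsilon^3/448)^2$ and $r=\lfloor\kappa\zeta^5/(500\,\delta(K+1))\rfloor$. It suffices to bound the failure probability by $2de^{-2r}$, and we may assume $r\ge1$.

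The matrix $P_i$ is the value of $G$ on the path of length zero at $i$. By Lemma 2,
$$|(P_i)_{aa}-\Sigma_{aa}|\le\sum_{k=1}^K\Big|\sum_{\omega:a\to a,\ |\omega|=k,\ |[\omega]|>0}g(\omega)\Big|+\|E\|+\|E'\|.$$
Apply (10) to each inner sum, for all $a$ and $k$. Apply (9) to the four walk matrices in $E$ and $E'$. All these bounds hold outside an event of probability at most $2de^{-2r}$.

By (14), the sum over $k$ is then at most $224\sqrt\kappa\,\varepsilon^{-3}=\eta/2$. By the choice of $K$, the remaining two terms total at most $\eta/2$. ∎

This bound does not involve $\Delta$. It was noted in [3] that the limit information matrices can be computed before any data arrive. Theorem 2 shows that they then give each node the true mean squared error of every component of its estimate, up to $\eta$.

## 5. Sharpness of the Rate and the Condition

It remains to ask whether the rate $\lambda(\gamma)$ or the requirement that $\delta\log d$ be bounded can be improved. Neither can.

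**Theorem 3.**

*(a) Take the complete network on $n\ge2$ nodes, with scalar variables and observations, and all magnitudes equal to $\sqrt{\gamma/n}$. For every choice of signs, $\rho_{\rm BP}\ge\lambda(\gamma(1-1/n))$.*

*(b) For every $0<\delta\le1/100$, there is a connected network with $\Delta=4$ and $\delta\log d\le27$ that satisfies Assumption 1 with $\gamma=1$ and has*
$$\mathbb P(\rho_{\rm BP}>1)\ge1-\exp(-e^{1/\delta}).$$

*Proof.* (a) Put $\gamma'=\gamma(1-1/n)$. All the $M_{u\to v}$ equal the positive solution $m$ of $m=1/(1+\gamma'm)$. Hence $\gamma'm^2=1-m=\lambda(\gamma')$.

The squared moduli of the eigenvalues of $X$ have average $\gamma$. So there is a complex unit vector $\psi$ with $X\psi=\sigma\psi$ and $|\sigma|^2\le\gamma$. Define $F_{u\to v}=\psi_u$ and $F'_{u\to v}=X_{uv}\psi_v$. These vectors are linearly independent, because
$$|\langle F,F'\rangle|^2=|\sigma|^2<n\gamma=\|F\|^2\|F'\|^2 .$$
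Substitution gives $QF=-m\sigma F+mF'$ and $QF'=m\gamma'F$. On their span, $Q$ has determinant $-\gamma'm^2$. Therefore $\rho(Q)^2\ge\lambda(\gamma')$.

(b) Let $N=\lceil\sqrt{3/\delta}\rceil$, so that $N\ge18$ and $N^2\le4/\delta$. Take a triangle network with all local dimensions $N$ and all magnitudes $\sqrt3/N$. The squared entries are at most $\delta$. Each row and column has squared norm $9/N\le1/2$.

With probability $2^{-9N^2}\ge e^{-25/\delta}$, all signs are positive. Every block $A_{n,i}$ then equals $\sqrt3\,\psi\psi^T$, where $\psi=N^{-1/2}(1,\dots,1)^T$. The fixed point of (1) is $M_{u\to v}=I-\frac23\psi\psi^T$. Consider the vector equal to $\psi$ on all edges leaving variables and to zero on the others. It is an eigenvector of $Q^2$ with eigenvalue $-(2\sqrt3/3)^2=-4/3$.

Now take $\lceil e^{26/\delta}\rceil$ independent triangles. Then $d\le e^{27/\delta}$. Except with probability at most $\exp(-e^{1/\delta})$, some triangle has only positive signs, and so $\rho_{\rm BP}\ge4/3$.

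Join the triangles in a chain so that each node gains at most one neighbor. By Lemma 1, $Q$ is a locally uniform limit of continuous functions of $A$, so it is continuous in $A$. There are finitely many sign patterns. Hence sufficiently small nonzero magnitudes on the new links preserve both Assumption 1 and the inequality $\rho_{\rm BP}>1$. ∎

Part (a) and Theorem 1 show that $\rho_{\rm BP}\to\lambda(\gamma)$ in probability on complete networks. The triangle in part (b) also shows that small coefficients alone do not ensure convergence, so an assumption on the signs is needed.

## 6. Conclusion

We have shown that undamped vector-valued Gaussian BP converges to the centralized MMSE estimate with high probability, on arbitrary topologies and at arbitrary SNR, when the coefficients are sign-symmetric and individually small. Its limit information matrices then give asymptotically exact marginal variances. The rate and the logarithmic dependence on the problem size are optimal. The powers of $\gamma$ and $\varepsilon$ and the constant $C_*$ have not been optimized. Coefficients with a strong deterministic part, and asynchronous schedules, are not covered by these results.
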